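# Sharp Residual Rates for the Explicit Viscosity Method with Weak Contractions of Power Type on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case resolvent residual of the explicit viscosity method of Ansari, Babu and Zeeshan for hierarchical variational inequalities on Hadamard manifolds. The resolvent is fixed and everywhere defined, the viscosity parameters are chosen in advance, and the weak contraction has a comparison function of order $t^p$ near zero, $p>1$. We prove that the best rate which one parameter sequence can guarantee at all steps $n$ is $n^{-1/2-1/(2p)}$. If $1<p<3$ and the parameters may depend on the total number $N$ of steps, then the best rate, uniformly over manifolds of all dimensions, is the faster $N^{-1/2-1/(p+1)}$. The upper bounds need no lower curvature bound. The lower bounds cover all parameter sequences in $[0,1]$, monotone or not. For the comparison function $t^2/(1+t)$ the two rates are $n^{-3/4}$ and $N^{-5/6}$, and the first is sharp on every Hadamard manifold of dimension at least two.

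**Key Words and Phrases:** Hierarchical variational inequalities, viscosity methods, weak contractions, Hadamard manifolds, asymptotic regularity, lower bounds.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 49J40, 58C30.

## 1. Introduction

In a hierarchical variational inequality, the feasible set is itself the solution set of another problem. The viscosity method of Moudafi [15] treats both levels in one iteration. Ansari, Babu and Zeeshan [2] considered the case where the feasible set consists of the zeros of a monotone vector field $A$ on a Hadamard manifold and the upper level is given by a weak contraction $f$ in the sense of [1, 16]. They studied the convergence of
$$x_{n+1}=J^A_{\lambda_n}\big(\exp_{x_n}\alpha_n\exp_{x_n}^{-1}f(x_n)\big),$$
but gave no rate.

The usual measure of progress for such methods is the residual $d(x_n,J^A_\lambda x_n)$. For the proximal point method in Hilbert spaces it is $O(n^{-1/2})$ by Brézis and Lions [5], and plane rotations show that this is sharp [11]. For viscosity iterations with a strict contraction, Sabach and Shtern [17] obtained $O(n^{-1})$. Their bound has been extended to geodesic spaces [7, 10] and to resolvents with errors [9]. Kohlenbach and Pinto [13] treated Rakotch contractions, which include the mappings considered here, by converting rates of convergence or metastability for Halpern's iteration into such rates for viscosity iterations. To our knowledge, no sharp residual rate is known for weak contractions.

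The purpose of this paper is to find how fast the method of [2] can be made when $\lambda_n=\lambda$ and the comparison function $\psi$ has order $t^p$ near zero. The usual analysis of $w_n=d(x_n,x_{n+1})$ rests on the recursion
$$w_{n+1}\le w_n-\alpha_n\psi(w_n)+C|\alpha_{n+1}-\alpha_n|.$$
For power sequences $\alpha_n$, its last two terms balance at $w_n\approx n^{-1/p}$. We show that the optimal rate for a single sequence is the faster $n^{-1/2-1/(2p)}$. For $1<p<3$ we also show that knowing the number $N$ of steps, called the horizon, improves the optimal dimension-free rate to exactly $N^{-1/2-1/(p+1)}$. The value of knowing the horizon has been studied for other methods; see [18] for smooth minimization, and [20] for subgradient steps that decrease to zero at the horizon.

The paper proceeds as follows. Section 2 collects the geometric tools, and Section 3 defines the worst-case residual. Section 4 treats parameters that do not depend on the horizon, and Section 5 treats a fixed horizon. The last section specializes the results to the comparison function used in the examples of [2].

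## 2. Preliminaries

**2.1. Tools from manifolds.** Let $\mathbb M$ be a finite dimensional Hadamard manifold, and write $(1-t)x\oplus ty=\exp_x t\exp_x^{-1}y$. The distance is jointly geodesic convex, and the projection $P_K$ onto a nonempty closed geodesic convex set $K$ is nonexpansive [6].

We use the bilinear extension of the quasilinearization of Berg and Nikolaev [4]. For formal finite sums $\xi=\sum a_iu_i$ and $\eta=\sum b_jv_j$ of points of $\mathbb M$ with $\sum a_i=\sum b_j=0$, put
$$(\xi\,|\,\eta)=-\tfrac12\sum_{i,j}a_ib_j\,d^2(u_i,v_j),\qquad [\xi]=(\xi\,|\,\xi).$$
This form is symmetric and bilinear, and $[x-y]=d^2(x,y)$. It need not be positive semidefinite. However, the following inequalities hold for $t\in[0,1]$ (see [4, 6]):
$$|(x-y\,|\,u-v)|\le d(x,y)\,d(u,v),\tag{2.1}$$
$$(y-x\,|\,z-x)\le\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle,\tag{2.2}$$
$$d^2\big((1-t)x\oplus ty,u\big)\le[(1-t)x+ty-u].\tag{2.3}$$
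Here (2.2) is the comparison law of cosines. The right side of (2.3) equals $(1-t)d^2(x,u)+td^2(y,u)-t(1-t)d^2(x,y)$, so (2.3) is the CAT(0) inequality.

**Lemma 2.1.** *Let $z=(1-t)x\oplus ty$ and $z'=(1-t')x'\oplus t'y'$ with $t,t'\in[0,1]$, and let $\hat z,\hat z'$ be the corresponding formal convex combinations. Put $\delta(u)=[\hat z-u]-d^2(z,u)\ge0$. Then*
$$2(\hat z-z\,|\,u-v)=\delta(v)-\delta(u),\qquad d^2(z,z')+(1-t')\delta(x')\le[\hat z'-\hat z].$$

*Proof.* The expression $[\hat z-\xi]-[z-\xi]=(\hat z-z\,|\,\hat z+z-2\xi)$ is affine in formal sums $\xi$ of total weight one. This gives the identity, and also
$$[\hat z-\hat z']=[z-\hat z']+(1-t')\delta(x')+t'\delta(y').$$
Finally, $[z-\hat z']\ge d^2(z,z')$ by (2.3). □

**Lemma 2.2.** *For $x_0,\dots,x_m\in\mathbb M$, put $w_i=d(x_i,x_{i+1})$ and*
$$e_i=\big(2w_i^2+2w_{i+1}^2-d^2(x_i,x_{i+2})\big)^{1/2}.$$
*Then $w_0\le d(x_0,x_m)/m+\sum_{i=0}^{m-2}e_i$.*

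*Proof.* Let $h_l$ be the distance from $x_l$ to $(1-\frac lm)x_0\oplus\frac lm x_m$. By (2.3), $x_l$ is within $e_{l-1}/2$ of the midpoint of $x_{l-1}$ and $x_{l+1}$. Convexity of the distance gives $2h_l\le h_{l-1}+h_{l+1}+e_{l-1}$. Since $h_0=0$, every increment $h_{l+1}-h_l$ is at least $h_1-\sum e_i$. The increments sum to $h_m=0$, so $h_1\le\sum e_i$. The triangle inequality completes the proof. □

**2.2. Tools from nonlinear analysis.** A set-valued vector field $A$ is *monotone* if
$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad(u\in A(x),\ v\in A(y)).$$
Fix $\lambda>0$. The resolvent $J=J_\lambda^A$ is defined by $x=Jz\iff\exp_x^{-1}z\in\lambda A(x)$. It is single-valued and nonexpansive on its domain, and its fixed point set is $A^{-1}(\mathbf 0)$ [14]. Monotonicity and (2.2) give $(z-Jz\,|\,Jz'-Jz)+(z'-Jz'\,|\,Jz-Jz')\le0$, that is,
$$d^2(Jz,Jz')\le(z'-z\,|\,Jz'-Jz).\tag{2.4}$$
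This is property $(P_2)$ of [3].

Throughout, we fix $p>1$ and $0<\gamma\le1$, and put
$$\psi(t)=\frac{\gamma\,t^p}{(1+t)^{p-1}}.$$
A mapping $f:\mathbb M\to\mathbb M$ is a *weak contraction with comparison function* $\psi$ if
$$d(f(x),f(y))\le d(x,y)-\psi(d(x,y))\qquad(x,y\in\mathbb M).\tag{2.5}$$
The functions $\psi(t)/t$ and $t-\psi(t)$ are nondecreasing. The exact formula for $\psi$ is only a normalization. Indeed, subdividing geodesics shows that a comparison function bounded below by a positive multiple of $t^p$ near zero can be replaced by this one, for some $\gamma$.

**Lemma 2.3.** *Let $0<\rho\le1/2$ and $\mu=(2\rho)^{p-1}$. If $d(f(x),f(y))\le(1-\mu)\min\{d(x,y),2\rho\}$ for all $x,y$, then $f$ satisfies (2.5).*

*Proof.* For $t'=\min\{t,2\rho\}$ we have $\psi(t')\le\mu t'$. Hence $(1-\mu)t'\le t'-\psi(t')\le t-\psi(t)$. □

Unless stated otherwise, $c,C>0$ depend only on $p$ and $\gamma$ and may change from line to line.

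## 3. Formulation of the Problem

We call $(\mathbb M,A,f,x_0)$ *admissible* if $A$ is monotone, $J$ is defined on all of $\mathbb M$, $f$ satisfies (2.5), and some $o\in A^{-1}(\mathbf 0)$ satisfies
$$d(x_0,o)\le1,\qquad d(f(o),o)\le1.$$
The hierarchical variational inequality asks for $\bar x\in A^{-1}(\mathbf 0)$ with
$$\langle\exp_{\bar x}^{-1}f(\bar x),\exp_{\bar x}^{-1}x\rangle\le0\qquad(x\in A^{-1}(\mathbf 0)).\tag{3.1}$$
Its solution is the unique fixed point of the weak contraction $P_{A^{-1}(\mathbf 0)}f$ [2, 16].

**Algorithm 3.1** ([2, Algorithm 5.1] with $\lambda_n=\lambda$). Given $\alpha=\{\alpha_n\}_{n\ge0}\subset[0,1]$, put
$$z_n=(1-\alpha_n)x_n\oplus\alpha_nf(x_n),\qquad x_{n+1}=Jz_n.$$

Write $r_n=d(x_n,Jx_n)$. Let $\mathcal R_n(\alpha;\mathbb M)$ be the supremum of $r_n$ over all admissible data on $\mathbb M$, and let
$$\mathcal R_n(\alpha)=\sup_{\mathbb M}\mathcal R_n(\alpha;\mathbb M).$$
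We ask how fast $\mathcal R_n(\alpha)$ can decay for one sequence $\alpha$, and how small $\inf_\alpha\mathcal R_N(\alpha)$ is for one $N$.

Choose $D\ge2$ with $\psi(D/2)\ge1$. The closed ball of radius $D/2$ about $o$ is geodesic convex and invariant under $f$ and $J$. It therefore contains all $x_n$, $z_n$ and $f(x_n)$. On $[0,D]$ we have $\psi(t)\ge ct^p$. Put
$$d_{i,j}=d(x_i,x_j),\qquad w_i=d_{i,i+1},\qquad V_i=x_i-f(x_i),$$
$$\hat z_i=x_i-\alpha_iV_i,\qquad Q_{i,j}=(V_j\,|\,x_j-x_i).$$
Since $J$ is nonexpansive,
$$r_n\le w_n+D\alpha_n.\tag{3.2}$$

**Lemma 3.2.** *For admissible data and all $i,j$,*
$$d_{i+1,j+1}^2\le[\hat z_j-\hat z_i]\le\big(d_{i,j}-\alpha_i\psi(d_{i,j})+D|\alpha_i-\alpha_j|\big)^2,\tag{3.3}$$
*and*
$$\begin{aligned}d_{i+1,j+1}^2\le{}& d_{i,j}^2-c\alpha_id_{i,j}^{p+1}+2(\alpha_i-\alpha_j)Q_{i,j}\\&+4D\alpha_i|\alpha_i-\alpha_j|d_{i,j}+D^2(\alpha_i-\alpha_j)^2.\end{aligned}\tag{3.4}$$

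*Proof.* Nonexpansiveness of $J$ and Lemma 2.1 give the first inequality in (3.3). Next,
$$\hat z_j-\hat z_i=(1-\alpha_i)(x_j-x_i)+\alpha_i\big(f(x_j)-f(x_i)\big)+(\alpha_i-\alpha_j)V_j.\tag{3.5}$$
Expanding and applying (2.1) to every term gives the second inequality in (3.3). For (3.4), keep the term $2(\alpha_i-\alpha_j)Q_{i,j}$, estimate the others by (2.1), and use $(t-\alpha_i\psi(t))^2\le t^2-\alpha_it\psi(t)$. □

## 4. Horizon-Free Methods

The upper bound uses two facts. The weak contraction keeps iterates that are about $\sqrt n$ steps apart close to each other. Inequality (2.4) forces the step length to decrease when the orbit bends.

**Proposition 4.1.** *Let $\alpha\subset[0,1/2]$, and let $0\le a\le b<n$ be integers. For all admissible data,*
$$w_n\le C\sum_{i=a}^{n-1}|\alpha_i-\alpha_{i+1}|+\frac C{\sqrt{n-b}}\Big(1+\sum_{i=a}^{b-1}\alpha_i\Big)^{-1/(p-1)}.$$

*Proof.* Put $\beta_i=|\alpha_i-\alpha_{i+1}|$ and $\mathcal V=\sum_{i=a}^{n-1}\beta_i$.

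*Step 1: distant iterates.* Define $t_a=D$ and $t_{i+1}=t_i-\alpha_i\psi(t_i)$. Convexity of $t^{1-p}$ gives $t_{i+1}^{1-p}\ge t_i^{1-p}+c\alpha_i$. Hence
$$R:=t_b\le C\Big(1+\sum_{i=a}^{b-1}\alpha_i\Big)^{-1/(p-1)}.$$
The maps $t\mapsto t-\alpha_i\psi(t)$ are nondecreasing and $1$-Lipschitz. Induction in (3.3) therefore gives $d_{i,i+m}\le t_i+D\sum_{l=a}^{i-1}|\alpha_l-\alpha_{l+m}|$. Thus
$$d_{i,i+m}\le R+Dm\mathcal V\qquad(b\le i<i+m\le n).\tag{4.1}$$

*Step 2: bending.* Let $e_i$ be as in Lemma 2.2, and put
$$\epsilon_i=[\hat z_i-x_{i+1}]-d^2(z_i,x_{i+1}),\qquad g_i=(w_i+D\beta_i)^2-w_{i+1}^2.$$
Since $w_{i+1}\le d(z_i,z_{i+1})$ and $\alpha_{i+1}\le1/2$, Lemma 2.1 and (3.3) give $0\le\epsilon_i\le2g_i$. By (2.4) and the identity in Lemma 2.1,
$$2w_{i+1}^2\le2(\hat z_{i+1}-\hat z_i\,|\,x_{i+2}-x_{i+1})+\epsilon_i+\epsilon_{i+1}.$$
Insert (3.5), and use
$$2(x_{i+1}-x_i\,|\,x_{i+2}-x_{i+1})=w_i^2+w_{i+1}^2-e_i^2,$$
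$$2(f(x_{i+1})-f(x_i)\,|\,x_{i+2}-x_{i+1})\le w_i^2+w_{i+1}^2.$$
Together with $w_{i+1}\le w_i+D\beta_i$, this yields
$$\tfrac12e_i^2\le w_i^2-w_{i+1}^2+2D\beta_iw_{i+1}+\epsilon_i+\epsilon_{i+1}\le3g_i+2g_{i+1}+D^2\beta_i^2.$$
For $b\le i\le n$, put $u_i=w_i+D\sum_{l=i}^{n-1}\beta_l$. This sequence is nonincreasing, $u_n=w_n$, and $g_i\le u_i^2-u_{i+1}^2$. Summing gives
$$\sum_{l=i}^{n-2}e_l^2\le12u_i^2.\tag{4.2}$$

*Step 3: iteration.* Let $L\ge1$ be an integer with $b+3L\le n$, and let $m=\lceil\sqrt L/10\rceil$. Apply Lemma 2.2 to $x_i,\dots,x_{i+m}$ and average over $b+L\le i<b+2L$. By (4.1), (4.2) and the Cauchy–Schwarz inequality,
$$u_{b+3L}\le\frac Rm+2D\mathcal V+(m-1)\sqrt{\frac{24}L}\,u_{b+L}\le\frac{10R}{\sqrt L}+2D\mathcal V+\frac12u_{b+L}.$$
Also $u_{b+1}\le u_b\le R+2D\mathcal V$. By induction, $u_{b+L}\le130R/\sqrt L+4D\mathcal V$ for every power of three $L\le n-b$. The largest such $L$ gives the result. □

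The next construction adapts the rotation example for the proximal point method [11].

**Proposition 4.2.** *Let $\alpha\subset[0,1]$, $n\ge1$ and $S_n=\sum_{i<n}\alpha_i$. Then*
$$\mathcal R_n(\alpha;\mathbb R^2)\ge c\big(\alpha_{n-1}+n^{-1/2}(1+S_n)^{-1/(p-1)}\big).$$
*For every Hadamard manifold $\mathbb M$ of dimension at least two there is $c_{\mathbb M}>0$, independent of $n$ and $\alpha$, such that*
$$\mathcal R_n(\alpha;\mathbb M)\ge c_{\mathbb M}\Big(\alpha_{n-1}+n^{-1/2}\min\big\{(1+S_n)^{-1/(p-1)},n^{-1/4}\big\}\Big).$$

*Proof.* Fix $o\in\mathbb M$. First take $\lambda A(x)=-\exp_x^{-1}o$, so that $Jx$ is the midpoint of $o$ and $x$. Let $x_0=o$ and $f\equiv u$, where $d(u,o)=1$. The iterates lie on the segment from $o$ to $u$, and $d(x_n,o)\ge\alpha_{n-1}/2$. Thus $r_n\ge\alpha_{n-1}/4$.

For the other term, use normal coordinates at $o$, with Euclidean norm $|\cdot|$. Constants may now depend on $\mathbb M$. On the unit ball the metric is $I+O(|y|^2)$ and its first derivatives are $O(|y|)$. Let $\Omega y=(-y_2,y_1,0,\dots,0)$. This is a Euclidean Killing field, so its symmetrized covariant derivative has norm at most $C_0|y|^2$. The radial field $y$ is the gradient of $\frac12d^2(o,\cdot)$, whose Hessian is at least the metric.

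For a small $c_1>0$, put
$$\rho=c_1\min\{(1+S_n)^{-1/(p-1)},n^{-1/4}\},\quad\theta=n^{-1/2},\quad\delta=C_0\theta\rho^2,\quad\mu=(2\rho)^{p-1}.$$
Then $\delta\le1/n$ and $\mu S_n\le1/2$. The field $B(y)=\theta\Omega y+\delta y$ is monotone on $K=\{|y|\le\rho\}$. Let $\lambda A=B+N_K$, where $N_K$ is the normal cone. Its resolvent is everywhere defined, because $Jx$ is a fixed point of
$$y\mapsto P_K\exp_y\big(\exp_y^{-1}x-B(y)\big),$$
and such a point exists in $K$ by Brouwer's theorem. Take $f=(1-\mu)P_K$ and $x_0=(\rho/2,0,\dots,0)$. These data are admissible by Lemma 2.3.

Both $f$ and $J$ fix $o$. Hence the iterates satisfy $|x_i|\le\rho/2$, and $z_i=(1-\mu\alpha_i)x_i$. If $|x|\le\rho/2$, then $y=Jx$ is interior to $K$, and the geodesic equation gives
$$x=\exp_yB(y)=\big((1+\delta)I+\theta\Omega\big)y+O(\theta^2\rho^3).$$
The inverse of this matrix has norm at most one. It multiplies $|\Omega x|$ by $((1+\delta)^2+\theta^2)^{-1/2}\ge e^{-2/n}$. After $n+1$ applications of $J$ we obtain
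$$|\Omega Jx_n|\ge e^{-4}(1-\mu S_n)\rho/2-O(\rho^3)\ge e^{-4}\rho/8,$$
if $c_1$ is small enough. The metric dominates the Euclidean metric, and $\Omega y\perp y$. Therefore $r_n=\|B(Jx_n)\|\ge\theta|\Omega Jx_n|\ge e^{-4}\theta\rho/8$.

In $\mathbb R^2$ we have $C_0=0$ and no error terms, so the entry $n^{-1/4}$ can be omitted from the definition of $\rho$. □

**Theorem 4.3.** *Let $p>1$ and $s_*=\frac12+\frac1{2p}$.*

(a) *For every sequence $\alpha\subset[0,1]$,*
$$\limsup_{n\to\infty}n^{s_*}\mathcal R_n(\alpha;\mathbb R^2)>0.$$
*If $p\le2$, the same holds on every Hadamard manifold of dimension at least two.*

(b) *Let $\alpha\subset[0,1/2]$ be nonincreasing with $\alpha_n\asymp(n+1)^{-s}$. Then, as $n\to\infty$ and with constants that may also depend on $\alpha$,*
$$\mathcal R_n(\alpha)\asymp\begin{cases}n^{-s}+n^{-\frac12-\frac{1-s}{p-1}},&0<s<1,\\[2pt] n^{-1/2}(\log n)^{-1/(p-1)},&s=1.\end{cases}$$
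*In particular, $\alpha_n=\frac12(n+1)^{-s_*}$ gives $\mathcal R_n(\alpha)\asymp n^{-s_*}$.*

*Proof.* (a) If $\alpha_{n-1}\ge n^{-s_*}$ infinitely often, use the first term in Proposition 4.2. Otherwise $S_n=O(n^{1-s_*})$, so $(1+S_n)^{-1/(p-1)}\ge cn^{-1/(2p)}$ for large $n$, and the second term applies. For $p\le2$, note also that $n^{-1/4}\ge n^{-1/(2p)}$.

(b) The lower bounds follow from Proposition 4.2. For the upper bounds, use (3.2) and Proposition 4.1 with $b=\lfloor n/2\rfloor$. Take $a=\lfloor n/4\rfloor$ if $s<1$, and $a=\lfloor n^{3/4}\rfloor$ if $s=1$. In both cases the variation of $\alpha$ on $[a,n]$ is at most $\alpha_a$. □

The optimal sequence in (b), with constant $\lambda$, satisfies conditions (i)–(iv) of [2, Algorithm 5.1].

## 5. Fixed-Horizon Methods

In this section $1<p<3$, $N$ is the horizon, and
$$\kappa=N^{-2/(p+1)},\qquad\text{so that}\qquad\sqrt{\kappa/N}=N^{-\frac12-\frac1{p+1}}.$$
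Let $\tau(t)=1$ on $[0,\frac12]$, $\tau(t)=4t(1-t)$ on $[\frac12,1]$, and $\tau(t)=0$ for $t\ge1$. Put $\tau_n=\tau(n/N)$ and $q=2(p+1)/(p-1)$.

**Theorem 5.1.** *Let $1<p<3$, $N\ge32$ and $\alpha_n=\kappa\tau_n^q$. Then $\mathcal R_N(\alpha)\le C\sqrt{\kappa/N}$.*

*Proof.* We use cancellation among the terms $Q_{i,j}$ in (3.4). Their sums are compared across dyadic scales, as in Young's theory of integration [19].

Let $a=\lceil N/4\rceil$, and let $M$ be the largest power of two not exceeding $N/16$. Below, $l$ and $m$ are powers of two in $[1,M]$. The parameters are constant up to time $N/2$. Proposition 4.1, applied with the integers $0,\lfloor a/2\rfloor,a$, gives
$$w_a\le CN^{-1/2}(N\kappa)^{-1/(p-1)}=C\sqrt{\kappa/N}.$$
By (3.3), $w_i$ does not increase while the parameters are constant. Thus
$$d_{a,a+m}^2\le C\kappa m^2/N.\tag{5.1}$$
Define $X_l\ge0$ and $P$ by
$$X_l^2=\frac1N\sum_{i=a}^{N-1}\tau_i^{q-2}d_{i,i+l}^2,\qquad P=1+\sum_l\frac NlX_l^2.$$

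Fix $m$, and put
$$\vartheta_i=\frac N{\kappa m}(\alpha_i-\alpha_{i+m}),\qquad W_l=\sum_{i\ge a}\vartheta_iQ_{i,i+l}.$$
The weights $\vartheta_i$ vanish for $i<a+M$ and for $i\ge N$. The function $\tau^q$ has a Lipschitz derivative, and its first two derivatives are bounded by $C\tau^{q-2}$ almost everywhere. Since $\tau$ is nonincreasing,
$$0\le\vartheta_i\le C\tau_i^{q-2},\qquad|\vartheta_{i+l}-\vartheta_i|\le C\frac lN\tau_i^{q-2}.$$
For $l\le M/2$, shifting the index in one copy of $W_l$ gives
$$2W_l-W_{2l}=\sum_{i\ge a}\vartheta_i\big(Q_{i,i+l}+Q_{i+l,i+2l}-Q_{i,i+2l}\big)+\sum_{i\ge a}(\vartheta_{i+l}-\vartheta_i)Q_{i+l,i+2l}.$$
By (2.1) and nonexpansiveness of $f$,
$$|Q_{i,j}+Q_{j,k}-Q_{i,k}|=|(V_j-V_k\,|\,x_j-x_i)|\le2d_{i,j}d_{j,k},\qquad|Q_{j,k}|\le Dd_{j,k}.$$
Using $d_{i+l,i+2l}\le d_{i,i+l}+d_{i,i+2l}$ and the Cauchy–Schwarz inequality, we get
$$\Big|\frac{W_l}l-\frac{W_{2l}}{2l}\Big|\le C\frac Nl(X_l^2+X_{2l}^2)+C(X_l+X_{2l})\le C\frac Nl(X_l^2+X_{2l}^2)+C\frac lN.$$
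Also $|W_M|\le CN\le CM$. Summing over $l$ gives $|W_m|\le CmP$.

Now sum (3.4) with $j=i+m$ over $a\le i<N$. By (5.1),
$$d_{N,N+m}^2+c\kappa\sum_{i=a}^{N-1}\tau_i^qd_{i,i+m}^{p+1}\le C\frac{\kappa m^2}NP+C\kappa^2mX_m+C\frac{\kappa^2m^2}N\le C\frac{\kappa m^2}NP.\tag{5.2}$$
The last step uses $X_m\le\sqrt{mP/N}$ and $\kappa\le N^{-1/2}$.

Since $(q-2)(p+1)/2=q$, Jensen's inequality and (5.2) give $X_m^{p+1}\le C(m/N)^2P$ for every $m$. Hence
$$P\le1+CP^{\frac2{p+1}}\sum_m\Big(\frac mN\Big)^{\frac4{p+1}-1}\le1+CP^{\frac2{p+1}},$$
where the geometric sum is bounded because $p<3$. As $p>1$, it follows that $P\le C$. Finally, $\alpha_N=0$ gives $r_N=d_{N,N+1}$, and (5.2) with $m=1$ completes the proof. □

**Remark 5.2.** For fixed admissible data, these outputs $x_N$ tend to the solution $\bar x$ of (3.1) as $N\to\infty$. To see this, put $F(x)=(x-f(x)\,|\,x-\bar x)$ and $u_n=d(x_n,\bar x)$. By (2.3) and (2.4),
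$$u_{n+1}^2\le u_n^2-2\alpha_nF(x_n)+D^2\alpha_n^2-d^2(z_n,Jz_n).$$
On $A^{-1}(\mathbf 0)$, inequalities (2.1), (2.2), (2.5) and (3.1) give $F(x)\ge d(x,\bar x)\psi(d(x,\bar x))$. Given $\epsilon>0$, compactness therefore provides $\delta>0$ such that each $x$ in the invariant ball with $d(x,\bar x)\ge\epsilon$ satisfies $F(x)\ge\delta$ or $d(x,Jx)\ge\delta$. For large $N$ it follows that $u_{n+1}^2\le u_n^2-\delta\alpha_n$ whenever $u_n\ge\epsilon$. Since always $u_{n+1}\le u_n+D\kappa$, and $\sum_{n<N}\alpha_n\to\infty$, we get $u_N\le\epsilon+D\kappa$ for large $N$.

Proposition 4.2 does not show that Theorem 5.1 is optimal, because large early parameters damp the rotation. We need an example in which the subsequent decrease of the parameters creates new oscillations.

**Theorem 5.3.** *Let $1<p<3$. There are $c>0$ and $N_0$ such that, for every $N\ge N_0$ and all $\alpha_0,\dots,\alpha_{N-1}\in[0,1]$, some admissible data on a Euclidean space satisfy $r_N\ge c\sqrt{\kappa/N}$. The dimension of this space is $O(N^2)$.*

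*Proof.* Throughout, $N$ is large and all estimates are uniform in $\alpha$. Define $\varepsilon\in(0,\frac18)$ by $\kappa=N^{-1/2-4\varepsilon}$, and put $k=\lceil3/\varepsilon\rceil+2$.

The example has two blocks. The first responds slowly to the parameters, however irregular they are. The second is a shift that stores an oscillating function of the first. The use of averaged shifts and their binomial weights in lower bounds is classical; see [8].

*Step 1: construction.* Write $y(1),\dots,y(k)$ for the coordinates of $y\in\mathbb R^k$. Define the affine map
$$(Uy)(j)=(1-2\kappa)y(j)+\kappa y(j-1),\qquad y(0):=1.$$
It preserves $[0,1]^k$ and has the fixed point $\xi_*=(2^{-j})_{j=1}^k$. The maps $U$ and $2U-I$ are Lipschitz with constants $1-\kappa$ and $1-2\kappa$. On the cube put $\sigma(y)=y(k)$. Where $\sigma>0$, put
$$\phi(y)=\frac{y(k-1)}{y(k)},\qquad v(y)=\phi(Uy)-\phi(y)=\kappa\,\frac{y(k)y(k-2)-y(k-1)^2}{y(k)\,(Uy)(k)}.$$
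Then $|v|\le2\kappa\sigma^{-2}$, and the derivatives of $v$ of order $r\le k$ are $O(\kappa\sigma^{-2-r})$.

Fix a smooth function $\chi$, supported in $[0,1]$, with $\|\chi\|_{L^2}=1$. Define
$$\Gamma(u,r)=r^{1/2}\chi\big((\cdot-u)/r\big)\in L^2(\mathbb R)\quad(r>0),\qquad\Gamma(u,0)=0.$$
We write $|\cdot|$ for all Hilbert norms. We have $|\Gamma(u,r)|=r$ and $\Gamma(u\pm r,r)\perp\Gamma(u,r)$. By scaling, both partial derivatives of $\Gamma$ have constant norm. Let $C_\Gamma$ bound these norms, and put
$$m=2\lceil20C_\Gamma\sqrt N\rceil,\qquad g(y)=c_0\sqrt\kappa\,\sigma(y)^k\,\Gamma\big(\phi(y),m|v(y)|\big),$$
with $g=0$ where $\sigma=0$. Since $m\kappa\le1$, the factor $\sigma^k$ absorbs the singularities of $\phi$, $v$ and their gradients. For small $c_0=c_0(k)>0$, the map $g$ is therefore $\sqrt\kappa$-Lipschitz on the cube, and $|g|\le1$. Also $g(\xi_*)=0$. Extend $g$ to $\mathbb R^k$ by projecting onto the cube.

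Define $\xi_0=0$, $y_n=(1-\alpha_n)\xi_n$ and $\xi_{n+1}=Uy_n$. Let $E$ be the span of $g(y_0),\dots,g(y_{N-1})$, and let $P_E$ be the orthogonal projection onto $E$. On $\mathbb R^k\times E^{N+1}$, with $\zeta=(\zeta(0),\dots,\zeta(N))$, define
$$T(\xi,\zeta)=\Big(2U\xi-\xi,\ \big(P_Eg(\xi),\zeta(0),\dots,\zeta(N-1)\big)\Big).$$
This map is nonexpansive because $(1-2\kappa)^2+\kappa\le1$. Hence $J=(I+T)/2$ is firmly nonexpansive, and it is the resolvent of the monotone operator $A=(J^{-1}-I)/\lambda$. It fixes $o=(\xi_*,0)$.

Put $\rho=\sqrt\kappa$ and $\mu=(2\rho)^{p-1}$. Let $P_\rho$ be the projection onto $\{|\zeta|\le\rho\}$, and take
$$f(\xi,\zeta)=\big(0,(1-\mu)P_\rho\zeta\big),\qquad x_0=0.$$
These data are admissible by Lemma 2.3 and $|\xi_*|\le1$.

The algorithm produces $x_n=(\xi_n,\zeta_n)$ and $z_n=(y_n,\nu_n\zeta_n)$. Here $1-\alpha_n\le\nu_n\le1$, and $\nu_n=1-\mu\alpha_n$ whenever $|\zeta_n|\le\rho$. With $\pi_l(j)=2^{-j-1}\binom jl$, induction gives
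$$\zeta_n(l)=\sum_{i<n}\pi_l(n-1-i)\Big(\prod_{i<j<n}\nu_j\Big)g(y_i).\tag{5.3}$$
Write $\sigma_i,\phi_i,v_i$ for the values at $y_i$. For $0\le i<N$ put
$$b_i=\prod_{i<j<N}\nu_j,\qquad H_i=b_ig(y_i),\qquad\omega_i=b_i\sigma_i^k,\qquad a_i=\omega_i|v_i|,$$
with $a_i=0$ if $\sigma_i=0$. Thus $|H_i|=c_0\sqrt\kappa\,ma_i$. Since $\sum_j\pi_l(j)=1$ and $\sum_l\pi_l(j)=\frac12$, Jensen's inequality in (5.3) gives
$$b_{n-1}^2|\zeta_n|^2\le\sum_{i<n}|H_i|^2.\tag{5.4}$$
We also have
$$\sigma_0=0,\qquad\sigma_n\le1-\alpha_n,\qquad\sigma_{n+1}\le(1-\alpha_{n+1})(\sigma_n+\kappa),\tag{5.5}$$
and $\phi_{n+1}-\phi_n=v_n$ whenever $\sigma_n,\sigma_{n+1}>0$.

Since $r_N\ge|\xi_N-U\xi_N|\ge\kappa|\xi_N-\xi_*|$, we may assume that $|\xi_N-\xi_*|\le(\kappa N)^{-1/2}$. As $|y_{N-1}-\xi_N|=O(\kappa)$, it follows that
$$\sigma_{N-1}=2^{-k}+o(1),\qquad\phi_{N-1}=2+o(1).\tag{5.6}$$

*Step 2: the stored signal is large.* We prove that
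$$\sum_{i<N}|H_i|^2\ge c\kappa,\qquad\text{equivalently}\qquad\sum_{i<N}a_i^2\ge c/N.\tag{5.7}$$
Let $\sigma_*=1/(30\,k!)$, and let $t\le N-1$ be the last index with $\sigma_t\le\sigma_*$. By (5.5) and (5.6), $t<N-1$ and $\sigma_i\ge\sigma_*/2$ for $t\le i<N$. With $\Pi_n=\prod_{t<i\le n}(1-\alpha_i)$, the definition of $U$ gives
$$\frac{\sigma_n}{\Pi_n}=\sigma_t\prod_{t\le i<n}\big(1+\kappa(\phi_i-2)\big)\qquad(t\le n<N).\tag{5.8}$$
Here $\phi_i\le2/\sigma_*$. Taking $n=N-1$ shows that $\sum_{t<i<N}\alpha_i\le-\log\Pi_{N-1}\le C\kappa N$. Since $\mu\kappa N=2^{p-1}$ and $\mu\le1/2$,
$$\prod_{t<i<N}(1-\mu\alpha_i)\ge c.\tag{5.9}$$

We claim that $\phi_i>3$ for some $t\le i<N$. Suppose not, and let $n=\min\{N-1,t+\lfloor1/\kappa\rfloor\}$. Then (5.8) gives $\sigma_n/\Pi_n\le e\sigma_*$. If $n=N-1$, this contradicts (5.6). Otherwise $n-t=\lfloor1/\kappa\rfloor$. The map $U$ preserves the coordinatewise order, and $U(sy)\ge sUy$ for $0\le s\le1$. Hence $y_n\ge\Pi_nU^{n-t}0$, and
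$$\frac{\sigma_n}{\Pi_n}\ge\binom{n-t}k\kappa^k(1-2\kappa)^{n-t-k}=\frac{e^{-2}+o(1)}{k!}>e\sigma_*.$$
This contradiction proves the claim.

By the claim and (5.6), $\sum_{t\le i<N}|v_i|\ge1/2$. The Cauchy–Schwarz inequality gives
$$\sum_{t\le i<N}|g(y_i)|^2\ge c\kappa m^2/N\ge c\kappa.$$
If $|\zeta_n|\le\rho$ for all $t<n<N$, then $b_i\ge c$ for $i\ge t$ by (5.9), and (5.7) follows. Otherwise, let $n$ be the last index in this range with $|\zeta_n|>\rho$. Then $b_n\ge c$, and $\nu_n\ge1-\alpha_n\ge\sigma_*/2$. Thus $b_{n-1}\ge c$, and (5.4) gives (5.7).

*Step 3: a fixed part of the signal is regular.* Put
$$\ell=\lfloor N^{1/2+\varepsilon}\rfloor,\qquad L=\lfloor N^{1/2+2\varepsilon}\rfloor,\qquad\eta=N^{-\varepsilon/2}.$$
Call $n$ *good* if $a_n\ge N^{-2}/8$, $[n-\ell,n+\ell]\subset[0,N-1]$, and for all $|i-n|\le\ell$,
$$\sigma_i>0,\qquad|\omega_i/\omega_n-1|\le\eta,\qquad|v_i/v_n-1|\le\eta.$$
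Let $h$ be any index with $a_h\ge N^{-2}$. We show that $I_h=[h-L,h]$ contains at least $cL$ good indices $n$ with $a_n\ge a_h/8$.

From $a_h\le\sigma_h^{k-2}$ we get $\sigma_h\ge N^{-\varepsilon}$. Consequently $N^{-2}\le|v_h|\le1$ and $\omega_h\ge N^{-2}$. Since $L\kappa\le N^{-2\varepsilon}$, (5.5) shows that $h>L$ and that $\sigma_i\ge N^{-\varepsilon}/2$ on $I_h$.

Consider first $\omega$. From $b_i\ge(1-\alpha_{i+1})b_{i+1}$ and (5.5),
$$\omega_{i+1}\le(1+2\kappa N^\varepsilon)^k\omega_i\qquad(h-L\le i<h).$$
The positive increments of $\log\omega_i$ on $I_h$ therefore sum to $o(1)$. Hence $\omega_i\ge\omega_h/2$ on $I_h$. Since $\omega_i\le1$ and $\omega_h\ge N^{-2}$, the total variation of $\log\omega_i$ on $I_h$ is at most $3\log N$. Its variation thus exceeds $\eta/2$ on only $O(\ell\eta^{-1}\log N)=o(L)$ of the intervals $[n-\ell,n+\ell]\subset I_h$.

Next consider $v$. Put $j=k-2$, and let $[i,i+j]\subset I_h$. By induction on $l\le j$, the coordinates of $y_{i+l}$ with index at least $l$ are a common positive multiple of those of $U^ly_i$. The function $v$ depends only on the last three coordinates and is homogeneous of degree zero. Therefore
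$$v_{i+l}=v(U^ly_i)\qquad(0\le l\le j).$$
The linear part $U_0$ of $U$ is $I+O(\kappa)$. The points $U^ly_i$ lie on the curve
$$u\mapsto\xi_*+e^{u\log U_0}(y_i-\xi_*),\qquad0\le u\le j,$$
whose derivative of order $r$ is $O(\kappa^r)$ for $1\le r\le j$. The curve stays within $O(\kappa)=o(\sigma_i)$ of $y_i$, so the derivative bounds for $v$ hold along it. By the chain rule, the $j$th forward difference satisfies $|\Delta^jv_i|\le C(\kappa N^\varepsilon)^j$. Newton's formula now gives a polynomial $G$ of degree less than $j$ with
$$|v_i-G(i)|\le C(L\kappa N^\varepsilon)^j\le CN^{-3}\qquad(i\in I_h).$$

Let $\Lambda=\max_{I_h}|G|$, so that $\Lambda\ge(1-o(1))|v_h|$. Markov's polynomial inequality gives $|G'|\le2j^2\Lambda/L$ on $I_h$. Hence $|G|\ge\Lambda/2$ on a subinterval of length $L/(4j^2)$. For integers $i,n$ in this subinterval with $|i-n|\le\ell$,
$$|v_n|\ge|v_h|/4,\qquad|v_i/v_n-1|\le C(\ell/L+1/N)\le\eta.$$
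Discard the indices within $\ell$ of its ends and the $o(L)$ indices excluded by the variation of $\log\omega$. At least $cL$ good indices with $a_n\ge a_h/8$ remain.

It follows that $a_h^2\le\frac CL\sum_{n\in I_h\text{ good}}a_n^2$. Each $n$ belongs to at most $L+1$ intervals $I_h$. The indices with $a_h<N^{-2}$ contribute at most $N^{-3}$ to $\sum a_h^2$. By (5.7), we conclude that
$$\sum_{n\text{ good}}|H_n|^2\ge c\kappa.\tag{5.10}$$

*Step 4: the oscillation survives until time $N$.* Let $n$ be good, so that $|H_n|\ge cN^{-2}$. For $i,i'\in[n-\ell,n+\ell]$, the Lipschitz bound for $\Gamma$ gives
$$|H_i-H_{i'}|\le\big(4C_\Gamma|i-i'|/m+o(1)\big)|H_n|.\tag{5.11}$$
Since $m=o(\ell)$, we have $\phi_{n-m}=\phi_n-mv_n(1+o(1))$. The orthogonality property of $\Gamma$ yields
$$|H_{n-m}-H_n|=(\sqrt2+o(1))|H_n|.\tag{5.12}$$

Let $Z_l$ be the number of tosses of a fair coin needed to obtain $l+1$ heads, and put $H_i=0$ for $i<0$. Then (5.3) reads
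$$\zeta_N(l)=\mathbb E\,H_{N-Z_l}.$$
The mean and the variance of $Z_l$ both equal $2(l+1)$. For $l\le N$, therefore, $\mathbb E|Z_l-\mathbb EZ_l|\le2\sqrt N$. Hoeffding's inequality [12] bounds by $2e^{-2u^2/K}$ the probability that the number of heads in $K$ tosses differs from $K/2$ by at least $u$. Applied with $K\le3N$, it gives
$$\mathbb P\big(|Z_l-\mathbb EZ_l|>\ell/2\big)\le Ce^{-cN^{2\varepsilon}}=o(N^{-2}).$$

Take $l=\lfloor(N-n)/2\rfloor$. The means of $N-Z_l$ and $N-Z_{l+m/2}$ are within $2$ of $n$ and $n-m$, respectively. By (5.11), the bound $|H_i|\le1$ and the choice of $m$,
$$|\zeta_N(l)-H_n|\le\tfrac14|H_n|,\qquad|\zeta_N(l+m/2)-H_{n-m}|\le\tfrac14|H_n|.$$
Together with (5.12), this gives $|\zeta_N(l+m/2)-\zeta_N(l)|\ge\frac12|H_n|$. Each $l$ comes from at most two indices $n$. By (5.10),
$$c\kappa\le8\sum_{l=0}^{N-m/2}|\zeta_N(l+m/2)-\zeta_N(l)|^2\le2m^2\sum_{l=0}^{N-1}|\zeta_N(l+1)-\zeta_N(l)|^2\le8m^2r_N^2.$$
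The last inequality holds because the vectors $\frac12(\zeta_N(l+1)-\zeta_N(l))$ are components of $x_N-Jx_N$. Since $m^2\le CN$, the theorem follows. □

Theorems 5.1 and 5.3 together give the following result.

**Corollary 5.4.** *If $1<p<3$, then, as $N\to\infty$,*
$$\inf_{\alpha\subset[0,1]}\mathcal R_N(\alpha)\asymp N^{-\frac12-\frac1{p+1}}.$$

**Remark 5.5.** We have not determined the fixed-horizon rate for $p\ge3$, or on a fixed manifold. Our lower bounds concern Algorithm 3.1 with parameters chosen in advance. They do not cover adaptive parameters or other algorithms.

## 6. An Example

**Example 6.1.** Let $\psi(t)=t^2/(1+t)$, the comparison function of [2, Example 6.1]. Then $p=2$ and $\gamma=1$. With a constant resolvent parameter, Theorems 4.3, 5.1 and 5.3 give the exact orders in Table 1.

| Parameters $\alpha_n$ | Worst-case residual | Optimality |
|---|---|---|
| $1/(n+2)$ | $1/(\sqrt n\,\log n)$ | not optimal |
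| $\frac12(n+1)^{-3/4}$ | $n^{-3/4}$ | optimal for one sequence, on every $\mathbb M$ with $\dim\mathbb M\ge2$ |
| $N^{-2/3}\tau(n/N)^6$ | $N^{-5/6}$ at step $N$ | optimal for horizon $N$, uniformly over $\mathbb M$ |

Table 1. Orders of the worst-case residual of Algorithm 3.1 for $\psi(t)=t^2/(1+t)$.

The first row uses harmonic viscosity parameters, as in the experiments of [2]. To guarantee a residual of at most $\epsilon$, the three rows need, respectively, a number of steps of order $\epsilon^{-2}/\log^2(1/\epsilon)$, $\epsilon^{-4/3}$ and $\epsilon^{-6/5}$.
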